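\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\Phib}{\overline\Phi}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{Local Dvoretzky--Kiefer--Wolfowitz bands with the tight constant,\\
for every set and every boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maillard computed, for each sample size $n$, the probability that the uniform
empirical distribution function $U_n$ leaves a one-sided band of constant width
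over a sub-interval of $[0,1]$. We treat bands of arbitrary shape over arbitrary
sets, and show that one Gaussian probability calibrates them for all $n$. Index
the deviation $\sqrt n(U_n(u)-u)$ by $s=(2u+U_n(u))/3$. If a Brownian bridge
crosses a boundary $b$ with probability at most $\delta<1/2$, then for every $n$
this process crosses $b+C_\delta/\sqrt n$ with probability at most $\delta$.
The constant is explicit, and is less than $10$ for $\delta\le0.05$. No
regularity of $b$ is needed and no factor $\log n$ appears. A lower bound shows
that the level is attained up to $O(n^{-1/2})$ when $b$ is bounded away from
zero. For an interval we obtain an explicit local inequality with the best
possible leading constant, which improves that of Reeve on every proper closed
sub-interval.
\end{abstract}

\section{Introduction}

Let $F_n$ be the empirical cumulative distribution function (CDF) of $n$
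independent observations with CDF $F$. By the quantile transform we may write
$F_n=U_n\circ F$, where $U_n$ is the empirical CDF of a uniform sample, so that
confidence bands for $F$ come from deviation bounds for $U_n$. The basic bound
is that of Dvoretzky, Kiefer and Wolfowitz (DKW) \cite{dkw}, with the constant
found by Massart \cite{massart}:
\begin{equation}\label{eq:massart}
\Pr\Big(\sup_{u\in[0,1]}\sqrt n\,(U_n(u)-u)>x\Big)\le e^{-2x^2}.
\end{equation}
Massart assumed $e^{-2x^2}\le1/2$, and Reeve \cite{reeve} removed this
condition. The right side equals $\Pr(\sup B>x)$ for a Brownian bridge $B$. Thus
\eqref{eq:massart} says that the asymptotic critical value is safe at every
sample size. We ask whether other bands share this property.

\paragraph{Local bands}
A risk measure such as the conditional value at risk (CVaR) depends only on one
tail of $F$. With this application in mind, Maillard \cite{maillard} extended
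the method of Smirnov \cite{smirnov} and obtained exact expressions for
\[
\delta_A(n,\epsilon)=\Pr\Big(\sup_{u\in A}U_n(u)-u>\epsilon\Big),\qquad
\tilde\delta_A(n,\epsilon)=\Pr\Big(\sup_{u\in A}u-U_n(u)>\epsilon\Big)
\]
when $A$ is an interval; see also Eicker \cite{eicker}. These are double sums,
to be inverted numerically for each $n$. For general bands the exact probability
is a determinant of order $n$ \cite{steck}.

Explicit local inequalities came later \cite{bm,bv}. The sharpest one we know is
due to Reeve \cite{reeve}. For an interval $A$ it gives
$\delta_A(n,\epsilon)\le\delta$ as soon as
$n\,\kl(u+\epsilon,u)\ge\log(1/\delta)$ on $A$, where $\kl$ is the Bernoulli
relative entropy. Its radius is asymptotic to
$\sigma_A\sqrt{2\log(1/\delta)/n}$, where $\sigma_A^2=\sup_{u\in A}u(1-u)$. On a
proper closed sub-interval this is too large by a constant factor.

Strong approximation \cite{kmt} gives the right leading constant, but at a price.
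In the form of \cite{brm}, it adds $\eta$ to the level and
$(12\log n+6\log(2/\eta))/n$ to the radius. Bounds of Nagaev's type
\cite{nagaev} have no logarithm, but they assume Lipschitz boundaries and carry
an additive error in probability. For a single point $u$, Gaussian bounds with
no such error are known \cite{ad,zs}.

\paragraph{Outline and contribution}
Section~\ref{sec:local} contains the main result, Theorem~\ref{thm:main}:
\emph{every} one-sided band of level $\delta<1/2$ for the Brownian bridge is
valid at every sample size, after a fixed change of index and a widening by
$C_\delta/n$. Theorem~\ref{thm:lower} is the companion lower bound. Together
they extend the calibration of \cite{maillard} from a constant width on one
interval to any shape on any set, with a Brownian probability in place of the
$n$-dependent sums. To our knowledge, no earlier finite-sample inequality for
general bands has both the exact leading constant and a remainder of the
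optimal order $1/n$. The remainder is what we give up relative to an exact
formula, and its constant is not optimized. Section~\ref{sec:num} compares the
bounds and says where the earlier ones remain better. Section~\ref{sec:cvar}
treats functionals of the CDF. The two theorems are proved in
Appendix~\ref{app}.

\section{Local CDF concentration for arbitrary boundaries}\label{sec:local}

Complete the graph of $U_n$ over $[0,1]$ with vertical segments at its jumps.
For each $s\in[0,1]$ this curve has exactly one point $(u,p)$ with
$(2u+p)/3=s$, and we set $Y_n(s)=\sqrt n\,(p-u)$. The process $Y_n$ is
continuous, and
\begin{equation}\label{eq:Y}
Y_n\Big(\frac{2u+U_n(u)}3\Big)=\sqrt n\,\big(U_n(u)-u\big),\qquad u\in[0,1].
\end{equation}
The weights $2/3$ and $1/3$ come from Massart's proof of \eqref{eq:massart},
which compares Smirnov's terms with a Brownian first-passage density at this
value of $s$.

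A \emph{boundary} is any function $b:(0,1)\to(0,\infty]$. The value $\infty$
leaves a point unconstrained. Write $\Phib$ for the standard normal tail, and
\[
\pi(b)=\Pr\big(\exists s:\ B(s)>b(s)\big),\qquad
\Psi_A(x)=\Pr\big(\exists s\in A\cap(0,1):\ B(s)>x\big).
\]
Crossing events are open subsets of $C[0,1]$, hence measurable. We use the
notation $\delta_A,\tilde\delta_A$ for any set $A\subset[0,1]$.

\begin{lemma}[Change of index]\label{lem:index}
The process $s\mapsto-Y_n(1-s)$ has the law of $Y_n$. For $s\in(0,1)$ and
$\epsilon>0$,
\begin{equation}\label{eq:index}
-Y_n(s)>\sqrt n\,\epsilon\iff U_n(s+\epsilon/3)<s-2\epsilon/3 .
\end{equation}
Moreover, $\delta_A(n,\epsilon)$ is the probability that $Y_n$ exceeds
$\sqrt n\epsilon$ somewhere on $(A+\epsilon/3)\cap(0,1)$, and
$\tilde\delta_A(n,\epsilon)$ is the probability that $-Y_n$ does so on
$(A-\epsilon/3)\cap(0,1)$.
\end{lemma}

\begin{proof}
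The first claim follows by reflecting the sample about $1/2$. Both sides of
\eqref{eq:index} say that the point $(s+\epsilon/3,s-2\epsilon/3)$ lies strictly
above the completed graph. This gives the claim on $\tilde\delta_A$. By
reflection it gives the claim on $\delta_A$, with $U_n(u-)$ in place of
$U_n(u)$. The two versions agree unless an observation falls on a point of $A$
that is isolated from the right, and there are at most countably many such
points.
\end{proof}

\begin{theorem}[Gaussian domination]\label{thm:main}
Let $0<\delta<1/2$, define $z>0$ by $\Phib(z)=\delta$, and put
\[
C_\delta=6+\frac6z .
\]
For every boundary $b$ with $\pi(b)\le\delta$ and every $n\ge1$,
\[
\Pr\Big(\exists s\in(0,1):\ Y_n(s)>b(s)+\frac{C_\delta}{\sqrt n}\Big)\le\delta .
\]
The same holds for $-Y_n$.
\end{theorem}

\begin{theorem}[Tightness]\label{thm:lower}
There is an absolute constant $K$ such that, for every boundary $b$ with
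$\inf b>0$, every $C\ge0$ and every $n\ge1$,
\[
\Pr\Big(\exists s\in(0,1):\ Y_n(s)>b(s)+\frac C{\sqrt n}\Big)
\ge\pi(b)-\frac{K(1+C)}{\sqrt n\,\inf b}.
\]
The same holds for $-Y_n$.
\end{theorem}

\paragraph{Sketch of proof of Theorem~\ref{thm:main}}
We replace the order statistics by a gamma bridge, whose length is a real
parameter. We let this length grow from $n$ to infinity, rescaling the boundary
and lowering it slowly. As in Slepian's comparison argument \cite{slepian}, the
task is to control the derivative of the crossing probability along the way. The
index $s$ cancels the skewness, and the main error term then involves a signed
kernel with four vanishing moments. This kernel is a small multiple of the
difference of two probability densities (Lemma~\ref{lem:kernel}). Monotonicity
of the crossing event lets us charge its effect to the first and last crossing
points alone, whatever the boundary does between them (Lemma~\ref{lem:flow}).
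Lowering the boundary produces a gain at the same two points, and this gain
absorbs the error.

\begin{corollary}[Local DKW inequality with the tight constant]\label{cor:local}
Let $A\subset[0,1]$ be any set, $0<\delta<1/2$, $x>0$ and
$\epsilon=x/\sqrt n+C_\delta/n$. If $\Psi_{A+\epsilon/3}(x)\le\delta$, then
\[
\Psi_{A+\epsilon/3}(x)-\frac{K(1+C_\delta)}{x\sqrt n}
\ \le\ \delta_A(n,\epsilon)\ \le\ \delta .
\]
The same statement holds for $\tilde\delta_A$, with $A-\epsilon/3$ in place of
$A+\epsilon/3$. For $0<\beta<1$,
\begin{equation}\label{eq:closed}
\Psi_{[0,\beta]}(x)=\Psi_{[1-\beta,1]}(x)
=\Phib\Big(\frac x{\sqrt{\beta(1-\beta)}}\Big)
+e^{-2x^2}\,\Phib\Big(\frac{(1-2\beta)x}{\sqrt{\beta(1-\beta)}}\Big).
\end{equation}
In particular, $\delta_{[0,\beta]}(n,\epsilon)\le\delta$ if
$\Psi_{[0,\beta+\epsilon/3]}(x)\le\delta$, and
$\tilde\delta_{[0,\beta]}(n,\epsilon)\le\delta$ if
$\Psi_{[0,\beta-\epsilon/3]}(x)\le\delta$.
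\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:index} and the two theorems to the boundary equal to $x$ on
$A\pm\epsilon/3$ and to $\infty$ elsewhere. For \eqref{eq:closed}, write
$B(s)=(1-s)W(s/(1-s))$ with $W$ a Brownian motion. The event becomes
$\{\exists r\le\beta/(1-\beta):W(r)-xr>x\}$, and \eqref{eq:closed} is the
classical first-passage formula for Brownian motion with drift.
\end{proof}

\begin{remark}[Both corrections are needed]
Suppose the upper bound in Corollary~\ref{cor:local} held with $A+w\epsilon$ for
some constant $w$. Take $A=\{u\}$, fix a small $\epsilon$ and let $n\to\infty$.
Cram\'er's theorem gives $\kl(u+\epsilon,u)\ge\epsilon^2/(2s(1-s))$ with
$s=u+w\epsilon$. The terms in $\epsilon^3$ then give $(1-2u)(w-1/3)\ge0$ for all
$u$, so $w=1/3$.

Next, constrain only $s=1/2$, with $b(1/2)=z/2$, and replace $C_\delta$ by $C$.
Put $\kappa=n/2-z\sqrt n/3-2C/3$. By \eqref{eq:index} and the Edgeworth
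expansion of the binomial law, the crossing probability is
$\Phib\big(z+2(C+\frac12+\kappa-\lceil\kappa\rceil)/\sqrt n\big)+O(1/n)$. Since
$\kappa$ is dense modulo $1$ as $n$ varies, Theorem~\ref{thm:main} fails for
every $C<1/2$.
\end{remark}

\section{Numerical comparison of the bounds}\label{sec:num}

Fix $\delta<1/2$ and a closed interval $A$ of positive length. Multiplied by
$\sqrt n$, the radius in Corollary~\ref{cor:local} tends to
$\Psi_A^{-1}(\delta)$. By Donsker's theorem, so does the exact radius. If
$A\ne[0,1]$, this limit is strictly smaller than Reeve's constant
$x=\sigma_A\sqrt{2\log(1/\delta)}$. Indeed, consider the tangent to
$s\mapsto\sqrt{2s(1-s)\log(1/\delta)}$ at the point of $A$ nearest to $1/2$. It
is at most $x$ on $A$. The bridge crosses it with probability $\delta$, and with
positive probability does so only outside $A$.

The table gives approximate values of $n\epsilon$ that guarantee
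$\delta_{[0,0.05]}(n,\epsilon)\le0.05$.
\begin{center}
\begin{tabular}{l|cccc}
$n$ & $10^3$ & $10^4$ & $10^5$ & $10^6$\\ \hline
Massart & 38.7 & 122 & 387 & 1224\\
Reeve & 17.7 & 54.2 & 170 & 534\\
Corollary~\ref{cor:local} & 24.3 & 53.5 & 147 & 441
\end{tabular}
\end{center}
The ratio of the last two rows tends to about $0.81$, which saves about a third
of the observations for a given radius.

Reeve's bound remains better for small $n$, and in the range of large
deviations, where its exponent is exact. On the whole of $[0,1]$, inequality
\eqref{eq:massart} needs no remainder. For one interval and moderate $n$, the
exact formulas of \cite{maillard} are the natural choice. All these radii are
deterministic, so one may always use the smallest.

\section{Application to the CVaR and other functionals}\label{sec:cvar}

Let $F$ be any CDF, continuous or not, and let $\pi(b)\le\delta<1/2$. Set
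$b(0)=b(1)=0$ and
\[
\overline u(p)=\sup\Big\{u\in[0,1]:\ u-p\le
\frac1{\sqrt n}\,b\Big(\frac{2u+p}3\Big)+\frac{C_\delta}n\Big\}.
\]
By \eqref{eq:Y} and Theorem~\ref{thm:main}, with probability at least $1-\delta$
we have $F\le\overline u\circ F_n$ everywhere. On this event
\[
\int_0^\infty\varphi(F(x))\,dx\ \ge\ \int_0^\infty\varphi\big(\overline u(F_n(x))\big)\,dx
\]
for all non-increasing $\varphi\ge0$ at once. For a non-negative variable and
$\varphi(u)=(1-u/\alpha)_+$, the left side is the lower-tail CVaR at level
$\alpha$, in the form used in \cite{maillard}. Upper bounds are symmetric, and
two-sided bounds follow by adding the two levels.

Any time-uniform bound for Brownian motion can be used here. For example,
Robbins' normal mixture \cite{robbins} shows that $W(r)$ exceeds
$\sqrt{(r+1)\log((r+1)/\delta^2)}$ for some $r\ge0$ with probability at most
$\delta$. Write $B(s)=sW((1-s)/s)$. Then, with probability at least $1-\delta$,
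for all $x$,
\[
F(x)-F_n(x)\le\sqrt{\frac sn\log\frac1{s\delta^2}}+\frac{C_\delta}n,
\qquad s=\frac{2F(x)+F_n(x)}3 .
\]

\appendix
\section{Proofs of the main results}\label{app}

Let $f_a(x)=x^{a-1}e^{-x}/\Gamma(a)$ for $x>0$, and $f_a(x)=0$ otherwise. Let
$(S_a)_{a\ge0}$ be a gamma process, so that $S_a$ has density $f_a$. Recall that
$(S_a/S_m)_{a\le m}$ is independent of $S_m$, and that the uniform order
statistics can be realized as $U_{(k)}=S_k/S_{n+1}$. For $\psi=\Gamma'/\Gamma$
we use the classical bounds
\begin{equation}\label{eq:psi}
\frac1{2a}\le\log a-\psi(a)\le\frac1{2a}+\frac1{12a^2}.
\end{equation}
To a point $(a,x)\in(0,\infty)^2$ we attach the coordinates
\[
s=\frac{a+2x}3,\qquad y=x-a,\qquad\rho=\frac xa .
\]

\subsection{Two estimates for gamma densities}

For $a\ge2$ define
\[
r_a=\tfrac13\big(\partial_xf_a+5f_a-5f_{a+1}+4\,\partial_af_a+2\,\partial_af_{a+1}\big).
\]
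The identity $xf_a=af_{a+1}$, its derivative in $a$, and
$x\,\partial_xf_a=(a-1)f_a-af_{a+1}$ give
\begin{equation}\label{eq:D}
\frac{4a+2x}3\,\partial_af_a+\frac{a+5x}3\,\partial_xf_a
=a\,r_a+\frac23f_{a+1}-\frac53f_a .
\end{equation}

\begin{lemma}[The error kernel]\label{lem:kernel}
Let $a\ge2$. Then $r_a*f_{a'}=r_{a+a'}$ for all $a'>0$. The function
$f_a+a^2r_a$ is a probability density with mean $a$ and variance $a$. Also
$r_a/f_a\le(\rho-1)^4/\rho+(1+\rho)/a^2$.
\end{lemma}

\begin{proof}
The Laplace transform of $r_a$ at $\zeta>-1$ is
$\frac13N(\zeta)(1+\zeta)^{-a-1}$, where
\[
N(\zeta)=\zeta^2+6\zeta-(6+4\zeta)\log(1+\zeta).
\]
This gives the convolution identity. Since $N(0)=N'(0)=0$ and
$N''=2\zeta^2/(1+\zeta)^2$,
\begin{equation}\label{eq:N}
N(\zeta)=2\zeta^4\int_0^1\frac{(1-w)w^2}{(1+w\zeta)^2}\,dw .
\end{equation}
So the moments of $r_a$ of orders $0$ to $3$ vanish.

Put $\chi=(\rho-1)^2/\rho$ and
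$\phi(\rho)=\rho N(1/\rho-1)=1/\rho+4-5\rho+(4+2\rho)\log\rho$. Direct
computation and \eqref{eq:psi} give
\[
\frac{3r_a}{f_a}=\phi(\rho)-\frac\chi a+\vartheta\,\frac{2+\rho}{6a^2}
\qquad\text{for some }\vartheta\in[0,1].
\]
Using $1+w\zeta\ge w(1+\zeta)$ in \eqref{eq:N} yields $\phi\le(\rho-1)^4/\rho$,
hence the upper bound.

For positivity it remains to show that $\phi\ge\chi/a-3/a^2$. For $L\ge0$ we
have $\phi(e^L)-\phi(e^{-L})=4(2L+L\cosh L-3\sinh L)\ge0$, by the power series.
As $\chi$ is invariant under $\rho\mapsto1/\rho$, we may assume $\rho\le1$. By
Cauchy--Schwarz, the integral in \eqref{eq:N} is at least
$\frac1{36}\big/\int_0^1(1-w)(1+w\zeta)^2dw$, which gives
\[
\phi\ge\frac{2\chi^2}{3(4+2\rho+\chi)} .
\]
If $1/5\le\rho\le1$, then $4+2\rho+\chi\le8$, so
$\phi\ge\chi^2/12\ge\chi/a-3/a^2$. If $\rho<1/5$, then $\chi>3$ and
\[
\frac\chi a-\frac3{a^2}\le\frac\chi2-\frac34\le\frac{2\chi^2}{3(\chi+4.4)}\le\phi .
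\]
The middle step holds because $\chi^2/6-1.45\chi+3.3$ has negative discriminant.
\end{proof}

For $q\ge2$, let $\xi_q$ and $\xi_q'$ be independent, with densities $f_q$ and
$f_q+q^2r_q$.

\begin{lemma}[Replacement]\label{lem:replace}
For $2\le q<a$ and $x>0$,
\[
\E\big(f_{a-q}(x-\xi_q)-f_{a-q}(x-\xi_q')\big)_+
\le\sqrt q\,\Big(1.3\,\frac{|y|}s+\frac2{\sqrt s}\Big)f_a(x).
\]
\end{lemma}

\begin{proof}
Put $\gamma(h)=f_{a-q}(x-h)$, and write the left side as $Rf_a(x)$. Since
$\E\gamma(\xi_q)=f_a(x)$,
\[
R=1-\E\min\{\gamma(\xi_q),\gamma(\xi_q')\}/f_a(x)\le1 .
\]
We first prove that
\begin{equation}\label{eq:R}
xR\le1.061\,|y+1|\sqrt q+3q .
\end{equation}
If $x\le q$ or $a-q<2$, the right side is at least $x$ and we are done.
Otherwise set
\[
x_0=x-q>0,\qquad w=a-q-1\ge1,\qquad
\ell=\frac w{x_0}-1=-\frac{y+1}{x_0},\qquad\tau=|\ell|\sqrt q .
\]
It suffices to show $R\le1.061\tau+2q/x_0$: multiplying by $x_0$ and adding
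$qR\le q$ then gives \eqref{eq:R}. We may assume $1.061\tau+2q/x_0<1$. For every
real $\Delta$,
\[
1+\ell\Delta-\frac{\Delta^2}{x_0}\le\frac{\gamma(q-\Delta)}{\gamma(q)}\le e^{\ell\Delta}.
\]
The upper bound is log-concavity. For the lower bound, the ratio is $v^w$ with
$v=(1+\Delta/x_0)_+e^{-\Delta/w}\ge(1+\Delta/x_0)(1-\Delta/w)$, and
$v^w\ge1+w(v-1)$.

Averaging the upper bound at $\Delta=q-\xi_q$ gives
\[
\gamma(q)/f_a(x)\ge\big((1+\ell)e^{-\ell}\big)^q\ge(1-\ell^2)^q\ge1-\tau^2 .
\]
Both $\xi_q$ and $\xi_q'$ have mean and variance $q$, so the lower bound gives
\[
\frac{\E\min\{\gamma(\xi_q),\gamma(\xi_q')\}}{\gamma(q)}
\ge1-\frac{|\ell|}2\,\E|\xi_q-\xi_q'|-\frac{2q}{x_0}
\ge1-\frac\tau{\sqrt2}-\frac{2q}{x_0}>0 .
\]
Hence
$R\le\tau\big(\frac1{\sqrt2}+\tau-\frac{\tau^2}{\sqrt2}\big)+\frac{2q}{x_0}
\le\frac3{2\sqrt2}\tau+\frac{2q}{x_0}$, which proves \eqref{eq:R}.

Finally $s\le x+|y|/3$, $R\le1$ and $q\ge2$, so \eqref{eq:R} yields
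$sR\le1.3|y|\sqrt q+4q$. Conclude with $R\le1$ and
$\min\{1,4q/s\}\le2\sqrt{q/s}$.
\end{proof}

\subsection{From the gamma bridge to the Brownian bridge}\label{app:flow}

Let $\BB(s)=\sqrt nB(s/n)$ for $0\le s\le n$. Take points $(s_i,y_i)$,
$1\le i\le d$, and put
\begin{equation}\label{eq:kt}
\kappa_i=s_i-\tfrac23y_i,\qquad t_i=s_i+\tfrac13y_i,\qquad\kappa_0=t_0=0 .
\end{equation}
Take also a continuous rate $c:[1,\infty)\to[0,\infty)$, and put
$\bar c=\int_1^\infty c(v)v^{-2}dv$. We call these data \emph{admissible} if
\[
\kappa_i-\kappa_{i-1}\ge2\ \text{ and }\ y_i>\bar c\ \text{ for all }i,\qquad
0<t_1<\dots<t_d<n,\qquad n-s_d\ge2 .
\]
For $\lambda\ge1$ define
\[
m=\lambda^2n,\qquad s_i(\lambda)=\lambda^2s_i,\qquad
y_i(\lambda)=\lambda\Big(y_i-\int_1^\lambda c(v)v^{-2}dv\Big)>0 .
\]
Define $\kappa_i(\lambda)$ and $t_i(\lambda)$ by \eqref{eq:kt}, and set
$\kappa_{d+1}(\lambda)=t_{d+1}(\lambda)=m$. With a dot denoting
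$\lambda\,d/d\lambda$,
\begin{equation}\label{eq:ode}
\dot\kappa_i=\frac{4\kappa_i+2t_i}3+\frac{2c}3,\qquad
\dot t_i=\frac{\kappa_i+5t_i}3-\frac c3\qquad(1\le i\le d).
\end{equation}
For $i=0$ and $i=d+1$ the same equations hold without the terms in $c$.

Consider the gaps $a_j=\kappa_j(\lambda)-\kappa_{j-1}(\lambda)$. We have
$a_{d+1}\ge\lambda^2(n-s_d)\ge2\lambda^2$. For $j\le d$, in terms of the initial
values,
\[
a_j\ge(\kappa_j-\kappa_{j-1})\frac{\lambda^2+2\lambda}3
+\frac23(t_j-t_{j-1})(\lambda^2-\lambda).
\]
By the AM--GM inequality, for $\lambda>1$ all gaps exceed $q_0:=2\lambda^{4/3}$.

Let $X_a=mS_a/S_m$ be the gamma bridge, and set
\[
H(\lambda)=\Pr\big(\exists i\le d:\ X_{\kappa_i(\lambda)}>t_i(\lambda)\big).
\]
The function $H$ is continuous on $[1,\infty)$. By the central limit theorem,
the variables $(X_{\kappa_i(\lambda)}-\kappa_i(\lambda))/\lambda$ converge
jointly in law to the $\BB(s_i)$. Hence
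\begin{equation}\label{eq:limit}
H(\infty)=\Pr\big(\exists i:\ \BB(s_i)>y_i-\bar c\big).
\end{equation}

In the rest of this subsection we fix $\lambda>1$ and drop it from the notation.
On the crossing event, let $T$ and $L$ be the first and last indices with
$X_{\kappa_i}>t_i$. Let $\sM$ and $\sN$ be the laws of
$(\kappa_L,X_{\kappa_L})$ and $(m-\kappa_T,m-X_{\kappa_T})$, restricted to this
event. They are measures in the variable $(a,x)$, each of mass $H$. Put
\[
g=\frac{\frac23\partial_af_a-\frac13\partial_xf_a}{f_a},\qquad
\mathcal E=\frac3{\sqrt{q_0}}\Big(1.3\,\frac{|y|}s+\frac2{\sqrt s}\Big).
\]

\begin{lemma}[Derivative of the crossing probability]\label{lem:flow}
For admissible data and $\lambda>1$,
\[
\dot H=c\,(\sM-\sN)(g)+E_1+E_2+E_3,
\]
where
\begin{gather*}
-\frac H{6m}\le E_1\le0,\qquad
-\tfrac23\,\sN(1-\rho)\le E_2\le\tfrac23\,\sM(\rho-1),\\
-(\sM+\sN)(\mathcal E)\le E_3\le(\sM+\sN)\big(\mathcal E+a\,r_a/f_a\big).
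\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1: first and last crossings.}
Put $x_0=0$, $x_{d+1}=m$ and $\Pi=\prod_{j=1}^{d+1}f_{a_j}(x_j-x_{j-1})$. Let
$P$ be the integral of $\Pi$ over $\{x_i\le t_i,\ 1\le i\le d\}$, and let
$V=f_m(m)-P=f_m(m)H$. For a family of functions $(\varphi_a)$, write
$[\varphi]_j$ for the same integral with the $j$th factor replaced by
$\varphi_{a_j}$.

Let $\alpha_i(x_i)$ be the integral of the first $i$ factors over
$\{x_k\le t_k,\ 1\le k<i\}$. Let $\omega_i(x_i)$ be the integral of the other
factors over $\{x_k\le t_k,\ i<k\le d\}$. Put
$\nu_i=\alpha_i\mathbf 1_{(t_i,\infty)}$, $\mu_i=\omega_i\mathbf 1_{(t_i,\infty)}$
and
\[
\cM[\varphi]=\sum_l\int\varphi_{\kappa_l}(x)\mu_l(x)\,dx,\qquad
\cN[\varphi]=\sum_i\int\nu_i(x)\varphi_{m-\kappa_i}(m-x)\,dx .
\]
Then $\cM[\varphi]=f_m(m)\,\sM(\varphi_a/f_a)$, and likewise for $\cN$.

Suppose that $\varphi_a*f_{a'}=\varphi_{a+a'}$. Write the indicator of the
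constraints $i<j$ as one minus a sum over the first violated index. Write that
of the constraints $l\ge j$ as one minus a sum over the last violated index.
This gives
\begin{align}
[\varphi]_j=\varphi_m(m)
&-\sum_{i<j}\int\nu_i(x)\varphi_{m-\kappa_i}(m-x)\,dx
-\sum_{l\ge j}\int\varphi_{\kappa_l}(x)\mu_l(x)\,dx\notag\\
&+\sum_{i<j\le l}\iint\nu_i(x)\varphi_{\kappa_l-\kappa_i}(x'-x)\mu_l(x')\,dx\,dx'.
\label{eq:expand}
\end{align}
In particular $[\varphi]_1=\varphi_m(m)-\cM[\varphi]$ and
$[\varphi]_{d+1}=\varphi_m(m)-\cN[\varphi]$. These identities apply to the
families $r_a$, $f_{a+1}$ and $gf_a$.

\medskip\noindent\textbf{Step 2: differentiation.}
All gaps exceed $2$, so the factors of $\Pi$ are continuously differentiable.
Differentiate $P$ with $v_i=x_i-t_i$ held fixed, where $v_0=v_{d+1}=0$. Use
\eqref{eq:ode}, substitute $t_j-t_{j-1}=(x_j-x_{j-1})-(v_j-v_{j-1})$, and apply
\eqref{eq:D} to each factor. With $P_j=[f_{a+1}]_j$ we obtain
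\begin{align*}
\dot P={}&\sum_{j=1}^{d+1}\Big(a_j[r]_j+\frac23P_j-\frac53P\Big)
+c\big([gf]_1-[gf]_{d+1}\big)\\
&+\sum_{i=1}^d\int_{v\le0}v_i\Big(\frac23\big(\partial_a^{(i+1)}-\partial_a^{(i)}\big)
+\frac53\big(\partial_x^{(i+1)}-\partial_x^{(i)}\big)\Big)\Pi\,dv ,
\end{align*}
where the superscript indicates the factor being differentiated. Since
$(\partial_x^{(i+1)}-\partial_x^{(i)})\Pi=-\partial_{v_i}\Pi$, integration by
parts shows that the $\partial_x$ part contributes $\frac53P$ for each $i$.

For the $\partial_a$ part we use the generator of the gamma process,
\[
\partial_af_a(x)=\int_0^\infty\big(f_a(x-h)-f_a(x)\big)\frac{e^{-h}}h\,dh .
\]
The contribution of the index $i$ is then $-\frac23D_i$, where
\begin{align*}
D_i&=\int_0^\infty\frac{e^{-h}}h\int_{x\le t_i}(t_i-x)
\big(\alpha_i(x)\omega_i(x+h)-\alpha_i(x-h)\omega_i(x)\big)\,dx\,dh\\
&=\int_0^\infty e^{-h}\int_{x\le t_i}\min\Big\{1,\frac{t_i-x}h\Big\}
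\alpha_i(x)\omega_i(x+h)\,dx\,dh .
\end{align*}
Replacing the minimum by $\mathbf 1\{x\le t_i-h\}$ gives $P_i$, and replacing it
by $1$ gives $P_{i+1}$. So $P_i\le D_i\le P_{i+1}$, and
$\sum_jP_j-\sum_iD_i$ lies in $[P_1,P_{d+1}]$.

By \eqref{eq:D}, the dot derivative of $f_m(m)$ is
$m\,r_m(m)+\frac23f_{m+1}(m)-\frac53f_m(m)$. Subtracting $\dot P$ and using
\eqref{eq:expand}, we find
\[
\dot V=(\cM+\cN)[a\,r_a]-Q+\frac23\Theta-\frac53V+c\,(\cM-\cN)[gf],
\]
where $\cN[f_{a+1}]\le\Theta\le\cM[f_{a+1}]$ and
\[
Q=\sum_{i<l}(\kappa_l-\kappa_i)\iint\nu_i(x)\,r_{\kappa_l-\kappa_i}(x'-x)\,\mu_l(x')\,dx\,dx'.
\]
The dot derivative of $\log f_m(m)$ is $2m(\log m-\psi(m))-2$. By
\eqref{eq:psi} it lies in $[-1,-1+\frac1{6m}]$. Since $f_{a+1}=\rho f_a$, the
stated formula holds with the stated bounds on $E_1$ and $E_2$, where
\[
E_2=\frac23\,\frac{\Theta-V}{f_m(m)},\qquad
E_3=\frac{(\cM+\cN)[a\,r_a]-Q}{f_m(m)} .
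\]

\medskip\noindent\textbf{Step 3: the term $Q$.}
Let $\varpi$ be the sum of an atom of mass $q_0$ at $q_0$ and Lebesgue measure
on $(q_0,\infty)$. Then $\varpi([q_0,a))=a$ for $a>q_0$. Define
\[
J_q(h)=\sum_{i,l:\ \kappa_l-\kappa_i>q}\iint\nu_i(x)\,
f_{\kappa_l-\kappa_i-q}(x'-x-h)\,\mu_l(x')\,dx\,dx'.
\]
Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:Q}
Q=\int q^{-2}\,\E\big[J_q(\xi_q')-J_q(\xi_q)\big]\,\varpi(dq).
\end{equation}
For $0<\kappa<m$ we have
\begin{align*}
\sum_{i:\ \kappa_i<\kappa}(\nu_i*f_{\kappa-\kappa_i})(x)&=f_\kappa(x)\,p_\kappa^-(x),\\
\sum_{l:\ \kappa_l>\kappa}\int f_{\kappa_l-\kappa}(x'-x)\mu_l(x')\,dx'
&=f_{m-\kappa}(m-x)\,p_\kappa^+(x).
\end{align*}
Here $p_\kappa^-(x)$ is the probability that $xS_{\kappa_i}/S_\kappa>t_i$ for
some $\kappa_i<\kappa$. Similarly, $p_\kappa^+(x)$ is the probability that
$m-(m-x)(S_m-S_{\kappa_l})/(S_m-S_\kappa)>t_l$ for some $\kappa_l>\kappa$. Both
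functions are non-decreasing in $x$, with values in $[0,1]$.

Put
\[
k_{q,h,h'}(a,x)=\mathbf 1\{a>q\}\big(f_{a-q}(x-h')-f_{a-q}(x-h)\big)_+ .
\]
If $h'\ge h$, sum first over $i$ in $J_q$ and use
$p^-_{\kappa_l-q}(x'-h)\ge p^-_{\kappa_l-q}(x'-h')$. This gives
$J_q(h')-J_q(h)\le\cM[k_{q,h,h'}]$. If $h'<h$, sum first over $l$ and use
$p^+_{\kappa_i+q}(x+h)\ge p^+_{\kappa_i+q}(x+h')$. This gives the same bound
with $\cN$. Exchanging $h$ and $h'$ gives a lower bound, so in all cases
\begin{equation}\label{eq:J}
-(\cM+\cN)[k_{q,h',h}]\le J_q(h')-J_q(h)\le(\cM+\cN)[k_{q,h,h'}].
\end{equation}

Let $\Lambda=\int q^{-2}\,\E k_{q,\xi_q',\xi_q}\,\varpi(dq)$. As
$\int q^{-3/2}\varpi(dq)=3/\sqrt{q_0}$, Lemma~\ref{lem:replace} gives
$\Lambda\le\mathcal Ef_a$. Also
$\E k_{q,\xi_q,\xi_q'}-\E k_{q,\xi_q',\xi_q}=\mathbf 1\{a>q\}\,q^2r_a$, and
$\cM$ and $\cN$ involve only values $a>q_0$. So \eqref{eq:Q} and \eqref{eq:J}
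yield
\[
-(\cM+\cN)[\mathcal Ef]\le Q\le(\cM+\cN)[\mathcal Ef+a\,r_a],
\]
which is the claim on $E_3$.
\end{proof}

We also need bounds on $g$. Let $w$ have law
$\frac23\mathrm{Unif}[0,1]+\frac13\delta_1$, so that $\E w=2/3$, and put
\[
G(a,x)=\frac23\log\frac xa+\frac13\Big(1-\frac ax\Big)=\E\,\frac{x-a}{a+w(x-a)} .
\]
For $a\ge2$ we have $\log(a-1)\le\psi(a)\le\log a$. Together with Jensen's
inequality, this gives
\begin{equation}\label{eq:g}
G(a,x)\le g(a,x)\le G(a-1,x),\qquad
\frac{3|x-a|}{a+2x}\le|G(a,x)|\le\frac{|x-a|}{\min\{a,x\}} .
\end{equation}
The bounds on $|G|$ hold for all $a>0$.

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:index} and time reversal of $B$, it suffices to treat $-Y_n$.
A crossing event is a union over $s$ of open subsets of the separable space
$C[0,1]$, so it equals a countable sub-union. We may therefore assume that $b$
is finite only at finitely many points $s_i/n$. Put $b_i=\sqrt n\,b(s_i/n)$.
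Since $\Pr(\BB(s_i)>b_i)\le\delta$,
\begin{equation}\label{eq:bi}
b_i^2\ge z^2s_i(1-s_i/n).
\end{equation}
Say that the sample \emph{crosses} $(s,y)$ if $-\sqrt nY_n(s/n)>y$. By
\eqref{eq:index} this means $nU_n(t/n)<\kappa$, with $\kappa=s-2y/3$ and
$t=s+y/3$. We must bound the probability $p$ that the sample crosses some
$(s_i,b_i+C_\delta)$.

\medskip\noindent\textbf{Step 1: rounding.}
Discard the points $(s_i,b_i+C_\delta)$ with $\kappa\le0$ or $t\ge n$, which
cannot be crossed. If none remains, then $p=0$. For each remaining point choose
$y_i\in(b_i+C_\delta-3,\,b_i+C_\delta]$ so that $\kappa_i$ in \eqref{eq:kt} is
an even integer. Lowering a point makes it easier to cross. Now
$2\le\kappa_i<t_i<n$, and $(s_i,y_i)$ is crossed exactly when
$nU_{(\kappa_i)}>t_i$.

If $j\ne i$, $\kappa_j\le\kappa_i$ and $t_j\ge t_i$, then the point $j$ is
redundant. Delete redundant points one at a time and relabel, so that both
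$(\kappa_i)$ and $(t_i)$ increase strictly. Since $U_{(k)}\le S_k/S_n$, we get
$p\le H(1)$.

\medskip\noindent\textbf{Step 2: the rate.}
Take
\[
c(\lambda)=\frac45+\frac53\Big(2+\frac{3.1}z\Big)\lambda^{-2/3},
\qquad\text{so that}\qquad\bar c=2.8+\frac{3.1}z .
\]
Then
\begin{equation}\label{eq:margin}
y_i-\bar c\ge b_i+0.2+2.9/z .
\end{equation}
As $y_i>3$, we have $s_i>2y_i/3>2$ and $n-s_i>y_i/3>1$. Hence
$s_i(1-s_i/n)\ge2/3$, and \eqref{eq:bi} gives $b_i\ge0.8z$. It follows that
$y_i\ge3+0.8z+6/z>7$ and $n-s_d>2$. The data are therefore admissible. Moreover,
\[
y_i(\lambda)=\lambda(y_i-\bar c)+0.8+(2+3.1/z)\lambda^{-2/3}.
\]
Its derivative in $\lambda$ is at least $0.8z+0.83/z-1.14>0$. So
$y_i(\lambda)>7$ for all $\lambda\ge1$.

\medskip\noindent\textbf{Step 3: the differential inequality.}
We have $y>7$ on the support of $\sM$, and $y<-7$ on that of $\sN$. By
\eqref{eq:g}, $g\ge|y|/s$ on the first support. On the second,
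$-g\ge(|y|-1)/s\ge\frac56|y|/s$, and $1-\rho=|y|/a\le|y|/s$.

Since $y_i(\lambda)\ge\lambda b_i$, inequality \eqref{eq:bi} shows that
$y^2\ge z^2s(1-s/m)$ at each point $(\kappa_i(\lambda),t_i(\lambda))$. This
persists when $x$ increases with $a$ fixed, because $y^2/(z^2s)+s/m$ then
increases. It is also invariant under $(a,x)\mapsto(m-a,m-x)$, which maps
$(s,y)$ to $(m-s,-y)$. So it holds on both supports, and there it gives
\[
\frac1{\sqrt s}\le\frac{|y|}{zs}+\frac1{\sqrt m}.
\]
With $k=3/\sqrt{q_0}=\frac3{\sqrt2}\lambda^{-2/3}$, Lemma~\ref{lem:flow} now
yields
\[
\dot H\ge\Big(\frac56c-\frac23-k\Big(1.3+\frac2z\Big)\Big)(\sM+\sN)\Big(\frac{|y|}s\Big)
-\Big(\frac{4k}{\sqrt m}+\frac1{6m}\Big)H .
\]
The first coefficient is non-negative, because
\[
\tfrac56c-\tfrac23\ge(2.77+4.3/z)\lambda^{-2/3}\ge k(1.3+2/z).
\]
Integrating against $d\lambda/\lambda$, we obtain
\[
H(1)\le H(\infty)\exp\Big(\frac{36}{5\sqrt{2n}}+\frac1{12n}\Big)
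\le H(\infty)\,e^{5.2/\sqrt n}.
\]

\medskip\noindent\textbf{Step 4: the Gaussian limit.}
We use the Gaussian isoperimetric inequality \cite{borell}: if a Borel set of
$\mathbb R^d$ has standard Gaussian measure at least $1-\Phib(z)$, then its
$r$-neighbourhood has measure at least $1-\Phib(z+r)$. The function
$\max_i(\BB(s_i)-b_i)$ is $\sqrt n/2$-Lipschitz in a standard Gaussian vector,
and it is positive with probability at most $\Phib(z)$. By \eqref{eq:limit},
\eqref{eq:margin} and $\Phib(z+r)\le e^{-zr}\Phib(z)$,
\[
H(\infty)\le\Phib\Big(z+\frac{5.8}{z\sqrt n}\Big)\le\delta\,e^{-5.8/\sqrt n}.
\]
Hence $p\le H(1)\le\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Below, $K$ denotes absolute constants that may change from line to line. As
before, it suffices to treat $-Y_n$ and finitely many points $(s_i,b_i)$, now
with $b_i\ge\ell:=\sqrt n\inf b$. We may assume $\ell\ge10(1+C)$, since the
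claim is otherwise trivial.

\medskip\noindent\textbf{Step 1: thinning the boundary.}
A point with $b_i>\min\{s_i,n-s_i\}/10$ lies above the line $\ell/2+s/20$ or
above its mirror image. The bridge $\BB$ crosses a line with positive end values
$v,v'$ with probability $e^{-2vv'/n}$. So discarding all these points lowers the
Brownian crossing probability by at most $2e^{-\ell/20}$. If no point remains,
we are done.

Otherwise select a lowest point $i$. Assign to it every point $j$ with
$|s_j-s_i|\le b_j-b_i+2$, including $i$ itself. Repeat with the unassigned
points until none is left. The set $I$ of selected points satisfies
$|s_i-s_{i'}|>|b_i-b_{i'}|+2$ for distinct $i,i'\in I$. Put
$M=\max_{i\in I}(\BB(s_i)-b_i)$ and $p(\theta)=\Pr(M>\theta)$. We claim that
\begin{equation}\label{eq:thin}
\pi(b)\le2e^{-\ell/20}+p(0)+16\big(p(-1)-p(0)\big).
\end{equation}

Let $I^+$ consist of $I$ and of the points assigned to a later selected point.
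Suppose that the first point $j$ of $I^+$ crossed by $\BB$ is not in $I$, and
condition on the path up to time $s_j$. Let $j$ be assigned to $i$, and put
$\Delta=s_i-s_j$. Let $M'$ be the maximum defining $M$, restricted to times
after $s_j$. Then $M'\le M$, and $M\le0$ if and only if $M'\le0$.

Conditionally, $\BB(s_i)$ is Gaussian with variance at most $\Delta$ and mean at
least
\[
b_j-\Delta/10\ge b_i+(\Delta-2)_+-\Delta/10 .
\]
Since $1+2(\Delta-2)_+-\Delta/5\ge0.3\Delta$, its density $\varphi$ satisfies
$\varphi(v-1)\le e^{-0.15}\varphi(v)\le\frac78\varphi(v)$ for $v\le b_i$. The
future path is $\BB(s_i)$ times a tent function with values in $[0,1]$, plus a
conditionally independent process. So raising $\BB(s_i)$ by $1$ raises $M'$ by
at most $1$. As $M'\le0$ forces $\BB(s_i)\le b_i$, the conditional probability
of $M'\le-1$ is at most $7/8$ times that of $M'\le0$. Therefore
\[
\Pr\big(\BB\text{ crosses a point of }I^+,\ M\le0\big)\le8\,\Pr(-1<M\le0).
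\]
Time reversal handles the points assigned to an earlier selected point. This
proves \eqref{eq:thin}.

\medskip\noindent\textbf{Step 2: passage to the gamma bridge.}
For $i\in I$ put $y_i=b_i+C+3/2$, so that $y_i\le\min\{s_i,n-s_i\}/5$. For
$\theta\in\{0,-1\}$ use the constant rate $c=C+3/2-\theta$. By the separation
property of $I$, these data are admissible. Moreover $a_1,a_{d+1}\ge8$ and
$y_i(\lambda)\ge\lambda\ell/2$ for all $\lambda\ge1$, and $H(\infty)=p(\theta)$.

The sample crosses $(s_i,b_i+C)$ exactly when
$nU_{(\lceil\kappa_i+1\rceil)}>t_i-1/2$. Also
\[
U_{(\lceil\kappa_i+1\rceil)}\ge\frac{S_{\kappa_i+1}-S_1}{S_{n+1}-S_1}.
\]
So the probability in the theorem is at least $H(1)$, which does not depend on
$\theta$. In view of \eqref{eq:thin}, it remains to show that
$|H(1)-H(\infty)|\le K(1+C)/\ell$ for both values of $\theta$.

\medskip\noindent\textbf{Step 3: bounding the derivative.}
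Put $Z=\sqrt a\,|\rho-1|$ and $\Xi=a^{-1/2}(1+Z^4)(1+1/\rho)$. By
Lemma~\ref{lem:kernel}, \eqref{eq:g} and $s\ge a/3$, each of $|g|$, $|\rho-1|$,
$\mathcal E$ and $a\,r_a/f_a$ is at most $K\Xi$. Let $v=\lambda\ell/2$.
Lemma~\ref{lem:flow} and time reversal of the gamma bridge give
\[
|\dot H|\le\frac1{6m}+K(1+C)\,\E\sup_{8\le a\le m}\Xi(a,X_a)\,\mathbf 1\{|X_a-a|\ge v\}.
\]
The process $X_a/a$ is a reverse martingale, and it equals $\E[S_a/a\mid X]$.
Consider a block $a\in[k,2k]\cap[8,m]$ with $k\in\{8,16,\dots\}$. By the
inequalities of Doob and Jensen and the moments of $S_k$, the supremum $Z_k^*$
of $Z$ over the block has moments of each order bounded uniformly in $k$ and
$m$. In the same way, the supremum of $1/\rho$ has a bounded second moment.

On the block, the indicator is at most $\min\{1,2k(Z_k^*)^2/v^2\}$. By
Cauchy--Schwarz the block contributes at most $Kk^{-1/2}\min\{1,k/v^2\}$ to the
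expectation, and these terms sum to at most $K/v$. Since $m\ge v$, we conclude
that $|\dot H|\le K(1+C)/(\lambda\ell)$. Integrating against $d\lambda/\lambda$
completes the proof.\qed

\end{document}
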